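# Sharp Safety Guarantees for Generative Recommenders: How Much Exponential Reward-Weighted SFT Can Lose to Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential reward-weighted SFT post-trains a recommender by giving each logged interaction the weight $\exp(r/\lambda)$. For $K$ items and $\sigma$-sub-Gaussian reward noise, Chidambaram et al. (2026) proved that, with probability $1-\delta$, the resulting policy loses at most $2\sigma\sqrt{2\log(2K/\delta)}$ against the logging policy. They also gave a temperature-dependent bound for bounded rewards. We replace both bounds by a single explicit threshold and show that it is essentially optimal. For every catalog size, temperature, noise level, reward range and $\delta$, no instance exceeds the threshold with probability above $\delta$, and some instance exceeds it with probability above $\delta/6$. At any fixed temperature the threshold stays bounded as the catalog grows. Once $\lambda\ge\sigma/\sqrt{\log(1/\delta)}$, it is at most $\sigma^2\log(1/\delta)/(4\lambda)$, even for unbounded rewards. We also determine the worst-case expected loss up to a universal constant, and we give a sharp threshold for arbitrarily dependent noise.

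## 1 Introduction

A generative recommender trained by behavior cloning reproduces what users did, whether or not they enjoyed it. Exponential reward-weighted SFT (Exp-RSFT) corrects this by tilting the logging policy $\pi_\beta$ toward items with high observed reward. Observed rewards are noisy, so the tilted policy $\pi_\lambda$ can be worse than $\pi_\beta$. A safety guarantee says how much worse.

Chidambaram et al. (2026, Theorems 4.3 and 4.4) give two such guarantees. With $K$ items, independent $\sigma$-sub-Gaussian noise and $\epsilon=\sigma\sqrt{2\log(2K/\delta)}$, they show that with probability at least $1-\delta$,

$$
V^{\pi_\beta}(s)-V^{\pi_\lambda}(s)\le 2\epsilon
\qquad\text{and}\qquad
V^{\pi_\beta}(s)-V^{\pi_\lambda}(s)\le R\,(e^{2\epsilon/\lambda}-1). \tag{1}
$$

The second bound assumes true rewards in $[0,R]$. Three issues remain.

- **Catalog Size.** Both bounds diverge with $K$. For five-star ratings with $\sigma=\lambda=1$ and a few thousand items, both exceed the whole rating scale.
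- **Tightness.** Without a lower bound, we cannot tell whether the temperature that (1) prescribes is needed.
- **Improvement.** The statements in (1) limit the harm but do not certify a gain.

We address all three in the same model and for the same policy. Our contributions are as follows.

- **The worst-case loss is determined up to a factor of 6 in the failure probability.** Theorem 4.4 gives matching non-asymptotic upper and lower bounds for all values of the parameters. The upper bound is always strictly smaller than both bounds in (1).
- **The problem reduces exactly to a question about the noise alone.** Theorem 4.2 eliminates the rewards and the logging policy from the worst-case analysis, for every noise distribution. It also yields a sharp result without independence (Theorem 5.1).
- **The expected cost of noise is of fourth order, and gains can be certified.** The expected loss is at most $\sigma^4/(16\lambda^3)$ (Theorem 4.5). Our bounds also hold against the noiseless policy at any higher temperature (Corollary 4.6).

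## 2 Related Literature

Exponential weighting of logged actions goes back to reward-weighted regression (Peters & Schaal, 2007) and its advantage-weighted successors (Wang et al., 2018; Nair et al., 2020). Wang et al. prove monotonic improvement when the weights are exact. The closest work to ours is Chidambaram et al. (2026), from whom we take the model and the question. Their proofs bound the noise of all items at once, which introduces $\log K$ at every temperature. Zhang et al. (2024) also study decisions from one noisy sample per arm, but with a different, trust-region algorithm.

A second line of work studies KL-regularized optimization of a proxy reward. Mroueh (2024) bounds the attainable improvement from above. Kwa et al. (2024) separate light-tailed from heavy-tailed errors and observe that unbiased errors of unequal variance can be harmful. The preference of exponential weights for high variance is classical in risk-sensitive control (Howard & Matheson, 1972), and de Vries et al. (2026) discuss it for post-training. We are not aware of an earlier result that determines the worst-case loss relative to the logging policy.

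The tilted policy is also a Gibbs posterior, a standard object in PAC-Bayesian theory (Catoni, 2007; Xu & Raginsky, 2017; Maurer, 2025). The usual change of measure bounds our loss by $\lambda\log\mathbb E_{a\sim\pi_\beta}e^{\xi_a/\lambda}-\mathbb E_{a\sim\pi_beta}\xi_a$, where $\xi$ is the noise. A catalog-free bound can be extracted from this, so our main claim is sharpness rather than the absence of $K$ alone. The change of measure ignores the reward range, and it loses a factor of two for bounded errors at high temperature. We replace it with a reduction that loses nothing.

Our proofs borrow several ideas. The inequality $D_{\rm TV}\le\tanh(h/4)$, for measures at Hilbert projective distance $h$, appears in Reeb et al. (2011) and Cohen & Fausti (2023), and we use its two-point case. The fact that threshold weights are extremal for a self-normalized mean is familiar from sensitivity analysis (Aronow & Lee, 2013). Fractional moments of partition functions are a standard tool for disordered systems, and the balance between the number of items and the size of their noise is that of the random energy model (Derrida, 1981). Our lower bounds use the inequality of Kearns & Saul (1998).

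## 3 Background

### 3.1 Problem Setting

We consider a contextual bandit with context distribution $d_0$ and a catalog $\mathcal A$ of $K\ge2$ items. Fix a context $s$. Write $p_a=\pi_\beta(a|s)$ for the logging policy and $r_a=r^*(s,a)$ for the true mean reward, so that $V^{\pi_\beta}(s)=\langle p,r\rangle$. We assume

$$\max_a r_a-\min_a r_a\le R,\qquad R\in(0,\infty].$$

The choice $R=\infty$ leaves the rewards unrestricted. The observed rewards are $\hat r=r+\xi$. An *instance* consists of $p$, $r$ and the law of $\xi$.

### 3.2 Exponential Reward-Weighted Policy Optimization

For a temperature $\lambda>0$ and an error vector $x\in\mathbb R^K$, define

$$
q_a(x)=\frac{p_a\,e^{(r_a+x_a)/\lambda}}{\sum_b p_b\,e^{(r_b+x_b)/\lambda}},
\qquad
L(x)=\langle p-q(x),\,r\rangle .
$$

The Exp-RSFT policy in (1) is $\pi_\lambda(\cdot|s)=q(\xi)$, and its *loss* is $L(\xi)=V^{\pi_\beta}(s)-V^{\pi_\lambda}(s)$. The noiseless policy is $\pi^*_\lambda(\cdot|s)=q(0)$.

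**Observation 3.1 (Finite Logs).** Suppose the log contains $n\ge2$ records $(a_i,\hat r_i)$ at context $s$. The tabular maximizer of the training objective $\sum_i e^{\hat r_i/\lambda}\log\pi(a_i|s)$ gives item $a$ a mass proportional to $\sum_{i:a_i=a}e^{\hat r_i/\lambda}$. Conditionally on the logged actions, this is the model above with the records as items, $K=n$ and $p$ uniform. Our upper bounds therefore also compare tabular Exp-RSFT with behavior cloning on the same log, whenever the noise assumption holds for the records.

## 4 Theoretical Analysis

We start with errors that are bounded but otherwise arbitrary. For $w\ge0$, define

$$
\Psi(w)=\Psi_R(w)=\max_{0\le g\le\min\{R,w\}}\; g\,\tanh\frac{w-g}{4\lambda}. \tag{2}
$$

Since $\tanh t\le\min\{1,t\}$ for $t\ge0$,

$$
\Psi(w)\le\min\Big\{R,\;w,\;\frac{w^2}{16\lambda},\;\frac{Rw}{4\lambda}\Big\}. \tag{3}
$$

This function is the exact cost of bounded errors (proof in Appendix A.1).

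**Proposition 4.1 (Bounded Errors).** *If $\max_a x_a-\min_a x_a\le w$, then $L(x)\le\Psi(w)$. Equality is attained with $p$ supported on two items.*

The case $w=0$ is noiseless monotonic improvement. In (2), $g$ is the reward gap between a good and a bad item. A larger gap makes a mistake more costly but also harder to cause, which explains the quadratic term in (3).

Applying Proposition 4.1 to the realized noise would bring back $\log K$. The next result replaces the range of the noise by a difference of two soft maxima. For a probability vector $\alpha$ on $\mathcal A$, let

$$F_\alpha(x)=\lambda\log\sum_a\alpha_a e^{x_a/\lambda}.$$

Call $(\alpha,\gamma)$ a *disjoint pair* if $\alpha$ and $\gamma$ are probability vectors with disjoint supports. The following is proved in Appendix A.2.

**Theorem 4.2 (Exact Reduction).** *Let $w>0$.*

*(i) For every $(p,r)$ there is a disjoint pair such that, for all $x\in\mathbb R^K$,*
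$$L(x)>\Psi(w)\ \Longrightarrow\ F_\alpha(x)-F_\gamma(x)>w .$$

*(ii) For every disjoint pair there is a $(p,r)$ for which these two conditions are equivalent.*

*Consequently, for every random vector $\xi$,*
$$\sup_{p,r}\mathrm P\big(L(\xi)>\Psi(w)\big)=\sup_{(\alpha,\gamma)}\mathrm P\big(F_\alpha(\xi)-F_\gamma(\xi)>w\big).$$

We now adopt the noise model of Chidambaram et al. (2026).

**Assumption 4.3 (Sub-Gaussian Reward Noise).** The $\xi_a$ are independent and have mean zero, and for some $\sigma>0$ they satisfy $\mathbb Ee^{t\xi_a}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

For $\delta\in(0,1)$, put $\ell=\log(1/\delta)$ and $\kappa=\log(K-1)$. Define the *effective noise width*

$$
W=W_\delta=\max_{0\le k\le\kappa}\big\{\sigma H(k)-\lambda k\big\},
\qquad
H(k)=\begin{cases}2\sqrt{k+\ell},&k\le\ell,\\[2pt] \sqrt{2k}+\sqrt{2\ell},&k\ge\ell.\end{cases} \tag{4}
$$

One can read $e^k$ as a number of bad items. The luckiest of them can gain $\sigma H(k)$ on a good item through noise, but it holds only an $e^{-k}$ share of their logging mass, which costs $\lambda k$. Our main result is proved in Appendix A.3.

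**Theorem 4.4 (Sharp Policy Improvement Under Noisy Rewards).** *Let $K\ge2$, $\lambda,\sigma>0$, $R\in(0,\infty]$ and $\delta\in(0,1)$.*

*(i) For every instance satisfying Assumption 4.3, with probability at least $1-\delta$,*
$$V^{\pi_\lambda}(s)\ \ge\ V^{\pi_\beta}(s)-\Psi(W). \tag{5}$$

*(ii) For some instance satisfying Assumption 4.3, (5) fails with probability greater than $\delta/6$.*

*(iii) If $W>2\sigma$, some instance with i.i.d. $N(0,\sigma^2)$ noise has loss above $\Psi(W-2\sigma)$ with probability greater than $\delta/6$.*

*(iv) Let $\Delta(\delta)$ be the smallest number that can replace $\Psi(W)$ in (i). For $\delta<1/6$,*
$$\Big(1-\frac{\log6}{\log(1/\delta)}\Big)\Psi(W)\ \le\ \Delta(\delta)\ \le\ \Psi(W).$$

*In (ii) and (iii), the logging policy can be taken to have full support.*

By (iv), the threshold has the exact leading constant as $\delta\to0$, uniformly in $K,\lambda,\sigma$ and $R$. It also improves (1) for all parameters. Indeed, $H(k)\le2\sqrt{k+\ell}$ gives $W<\sqrt2\,\epsilon$, so by (3),

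$$
\Psi(W)<\frac{2\epsilon}{\sqrt2}
\qquad\text{and}\qquad
\Psi(W)<\frac{R(e^{2\epsilon/\lambda}-1)}{4\sqrt2}.
$$

The improvement becomes arbitrarily large as the catalog grows. The objective in (4) is concave. Its maximizer $k_0$ over $k\ge0$ and its maximum $W_\infty$ are as follows.

| Regime | $k_0$ | $W_\infty$ |
|---|---|---|
| $\sigma/\lambda\le\sqrt\ell$ | $0$ | $2\sigma\sqrt\ell$ |
| $\sqrt\ell\le\sigma/\lambda\le\sqrt{2\ell}$ | $\sigma^2/\lambda^2-\ell$ | $\sigma^2/\lambda+\lambda\ell$ |
| $\sigma/\lambda\ge\sqrt{2\ell}$ | $\sigma^2/(2\lambda^2)$ | $\sigma^2/(2\lambda)+\sigma\sqrt{2\ell}$ |

Always $W\le W_\infty$, with equality as soon as $\log(K-1)\ge k_0$. In the first regime, the threshold for any catalog equals the threshold for two items, and

$$
V^{\pi_\lambda}(s)\ge V^{\pi_\beta}(s)-\frac{\sigma^2\log(1/\delta)}{4\lambda}
$$

with probability at least $1-\delta$. At the other extreme, take $R=\infty$ and $\kappa\ge\ell$. As $\lambda\to0$, the threshold increases to $\sigma\sqrt{2\kappa}+\sigma\sqrt{2\ell}$. So a bound that does not involve the temperature must contain $\sqrt{\log K}$, and its correct leading constant is half of that in (1).

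For a loss tolerance $\tau$ and $\delta<1/6$, the condition $\Psi(W_\delta)\le\tau$ is sufficient for worst-case safety and $\Psi(W_{6\delta})\le\tau$ is necessary. In particular, it suffices to take

$$
\lambda\ge\max\Big\{\frac{\sigma}{\sqrt\ell},\ \frac{\sigma^2\ell}{4\tau}\Big\}, \tag{6}
$$

which involves neither $K$ nor $R$.

A recommender serves many contexts, so the expected loss also matters. At high temperature it is of smaller order (proof in Appendix A.4).

**Theorem 4.5 (Expected Loss).** *Let $M=\min\{\Psi(\sigma^2/\lambda),\ \sigma\sqrt{2\log K}\}$. There is a universal constant $c>0$ such that*
$$cM\ \le\ \sup\ \mathbb E\,L(\xi)\ \le\ M\ \le\ \frac{\sigma^4}{16\lambda^3},$$
*where the supremum is over instances satisfying Assumption 4.3.*

Suppose there are finitely many contexts, the noise is independent across them, and $R<\infty$. The loss at each context lies in an interval of length $R$. By Hoeffding's inequality, the $d_0$-averaged loss is then at most $M+R\|d_0\|_2\sqrt{\ell/2}$ with probability at least $1-\delta$.

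Both theorems transfer to a stronger benchmark (proof in Appendix A.5).

**Corollary 4.6 (Certified Gain).** *Let $\eta\in(0,1)$ and $\lambda'=\lambda/(1-\eta)$. Under Assumption 4.3, with probability at least $1-\delta$,*
$$V^{\pi_\lambda}(s)\ge V^{\pi^*_{\lambda'}}(s)-\eta^{-1}\Psi_{\eta R}(W),$$
*where $\Psi$ and $W$ are still computed at temperature $\lambda$. For some instance this fails with probability greater than $\delta/6$. Moreover,*
$$\mathbb E\,V^{\pi_\lambda}(s)\ge V^{\pi^*_{\lambda'}}(s)-\frac{\sigma^4}{16\eta\lambda^3}.$$

Take $\eta=1/2$. For a fixed instance, $V^{\pi^*_{2\lambda}}(s)-V^{\pi_\beta}(s)=\mathrm{Var}_p(r)/(2\lambda)+O(\lambda^{-2})$ as $\lambda\to\infty$. At every sufficiently high temperature, Exp-RSFT therefore strictly improves on $\pi_\beta$ in expectation if $\mathrm{Var}_p(r)>0$. It does so with probability at least $1-\delta$ if $\mathrm{Var}_p(r)>\sigma^2\ell$.

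## 5 Extension to the MDP Setting

Consider a finite MDP with horizon $T$, in which whole trajectories are weighted by their exponentiated observed returns. If the initial state is fixed and the transitions are deterministic, every distribution over the $|\mathcal A|^T$ trajectories is induced by a history-dependent policy. We can then treat trajectories as items.

Trajectories that share a step may also share its noise, so independence can fail. Theorem 4.2 still applies. Define

$$W'=\sigma\sqrt{2\ell}+\max_{0\le k\le\kappa}\big\{\sigma\sqrt{2(k+\ell)}-\lambda k\big\}.$$

The following is proved in Appendix A.6.

**Theorem 5.1 (Dependent Noise).** *Over all instances that satisfy Assumption 4.3 without the independence requirement,*
$$\delta/3\ <\ \sup\ \mathrm P\big(L(\xi)>\Psi(W')\big)\ \le\ \delta .$$

Since $W'<2\epsilon$, this also improves both bounds in (1). Moreover $W'\le2\sigma\sqrt{2\ell}+\sigma^2/(2\lambda)$, so the term $T\log|\mathcal A|$ that (1) would incur disappears. Here $\sigma$ is the noise level of a whole return.

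With random transitions, the tilted trajectory law also changes the dynamics and need not be induced by any policy (Levine, 2018). We can still analyze the policy that the population objective selects. Let $\hat G$ be the observed return. Assume that its law given the trajectory is fixed by the environment, with conditional means in an interval of length $R$. For a history $h$, put $Q(h,a)=\mathbb E_{\pi_\beta}[\hat G\mid h,a]$, and let $J(\pi)=\mathbb E_\pi\hat G$. The following is proved in Appendix A.7.

**Proposition 5.2 (Random Transitions).** *Suppose that under $\pi_\beta$, the variable $\hat G-Q(h,a)$ is $\sigma$-sub-Gaussian given any reachable $(h,a)$. Let $\pi$ maximize $\mathbb E_{\pi_\beta}\big[e^{\hat G/\lambda}\sum_{t\le T}\log\pi(a_t|h_t)\big]$ over history-dependent policies. Then*
$$J(\pi_\beta)-J(\pi)\le T\,\Psi\Big(\frac{\sigma^2}{2\lambda}\Big)\le\frac{T\sigma^4}{64\lambda^3}.$$

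## 6 Numerical Comparison

We evaluate the bounds at $K=695{,}762$, the size of the Amazon Books catalog in Chidambaram et al. (2026). We take $R=4$, $\delta=0.05$ and the illustrative value $\sigma=1$. The entries are rounded values of the formulas, not measurements.

| $\lambda$ | Better bound in (1) | Theorem 4.4 | Theorem 4.5 (expected loss) |
|---|---|---|---|
| 0.5 | 11.71 | 1.27 | 0.46 |
| 1 | 11.71 | 0.71 | 0.062 |
| 2 | 11.71 | 0.37 | 0.008 |
| 20 | 3.18 | 0.037 | $8\times10^{-6}$ |

That paper reports its best empirical results for $\lambda$ near $0.5$ to $1$. In this range, (1) exceeds the trivial bound $R=4$, while our bounds are well below it. For the tolerance $\tau=0.1$, the bounds in (1) require $\lambda\approx474$, whereas (6) requires $\lambda\approx7.5$.

## 7 Limitations

As in (1), our guarantees concern the exact tilted policy, and they do not cover approximation or optimization error in a neural model. A factor of 6 in the failure probability remains in Theorem 4.4, and a universal constant remains in Theorem 4.5. We do not claim that the factor $T$ in Proposition 5.2 is optimal.

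Theorem 4.4 also assumes that $\lambda$ is chosen independently of the noise. For a data-dependent $\lambda$, one can take a union bound over a grid. Alternatively, Proposition 4.1 gives the bound $\Psi(2\epsilon)$ for all $\lambda$ at once on the event $\|\xi\|_\infty\le\epsilon$.

## Impact Statement

This work is theoretical. Its guarantees concern the mean of the logged feedback signal, which may differ from what benefits users.

## References

- Aronow, P. M. and Lee, D. K. K. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 2013.
- Berend, D. and Kontorovich, A. On the concentration of the missing mass. *Electronic Communications in Probability*, 2013.
- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Chidambaram, K., Krishnamurthy, S. K., Xu, Q., Hsiao, K.-J., and Bhattacharya, M. Robust post-training for generative recommenders: Why exponential reward-weighted SFT outperforms RLHF. arXiv:2603.10279, 2026.
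- Cohen, S. N. and Fausti, E. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.
- Derrida, B. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.
- de Vries, J. A., Lawrence, N. D., and Dai, Z. Follow the winners: Conservative policy improvement with the cross-entropy method for critic-free RFT. arXiv:2610.03361, 2026.
- Howard, R. A. and Matheson, J. E. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kearns, M. and Saul, L. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
- Kwa, T., Thomas, D., and Garriga-Alonso, A. Catastrophic Goodhart: Regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. *NeurIPS*, 2024.
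- Levine, S. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.
- Maurer, A. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.
- Mroueh, Y. Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883, 2024.
- Nair, A., Gupta, A., Dalal, M., and Levine, S. AWAC: Accelerating online reinforcement learning with offline datasets. arXiv:2006.09359, 2020.
- Peters, J. and Schaal, S. Reinforcement learning by reward-weighted regression for operational space control. *ICML*, 2007.
- Reeb, D., Kastoryano, M. J., and Wolf, M. M. Hilbert's projective metric in quantum information theory. arXiv:1102.5170, 2011.
- Wang, Q., Xiong, J., Han, L., Sun, P., Liu, H., and Zhang, T. Exponentially weighted imitation learning for batched historical data. *NeurIPS*, 2018.
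- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- Zhang, R., Zhai, Y., and Zanette, A. Is offline decision making possible with only few samples? Reliable decisions in data-starved bandits via trust region enhancement. arXiv:2402.15703, 2024.

## A Proofs

Multiplying $r,\xi,w,R,\sigma$ and $\lambda$ by a common positive constant multiplies $L,F_\alpha,\Psi,W$ and $W'$ by that constant. In each proof we may therefore normalize either $\lambda$ or $\sigma$ to one.

Let $\mathrm{sig}(z)=1/(1+e^{-z})$. For $h\ge0$,

$$
\mathrm{sig}(z+h)-\mathrm{sig}(z)=\frac{\sinh(h/2)}{\cosh(h/2)+\cosh(z+h/2)}\le\tanh\frac h4, \tag{7}
$$

with equality at $z=-h/2$.

### A.1 Proposition 4.1 Proof

Set $\lambda=1$ and discard the items with $p_a=0$. Adding a constant to $x$ does not change $q(x)$, so assume $0\le x_a\le w$.

**Step 1: The worst error is a threshold function.** Let $\theta=\langle q(x),r\rangle$, $B_1=\{a:r_a<\theta\}$ and $B_0=\{a:r_a\ge\theta\}$. The set $B_0$ is nonempty. If $B_1$ is empty, then $r$ is constant and $L(x)=0$. Otherwise put $x'=w\mathbf 1_{B_1}$. Comparing term by term,

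$$\sum_a p_ae^{r_a+x'_a}(r_a-\theta)\le\sum_a p_ae^{r_a+x_a}(r_a-\theta)=0 .$$

Hence $\langle q(x'),r\rangle\le\theta$, and $L(x)\le L(x')$.

**Step 2: The worst reward takes two values.** Write $q=q(x')$ and $c_i=\log\mathbb E_p[e^{r}\mid B_i]$. Jensen's inequality gives $\mathbb E_p[r\mid B_i]\le c_i$. Since $x'$ is constant on $B_i$, we have $q(a|B_i)=p(a|B_i)e^{r_a-c_i}$, and so

$$\mathbb E_q[r\mid B_i]-c_i=D_{\rm KL}\big(q(\cdot|B_i)\,\|\,p(\cdot|B_i)\big)\ge0 .$$

Let $g=c_0-c_1$, which satisfies $0<g\le R$. Then

$$L(x')\le\sum_{i\in\{0,1\}}\big(p(B_i)-q(B_i)\big)c_i=g\,\big(q(B_1)-p(B_1)\big).$$

The log-odds of $B_1$ under $q$ equal its log-odds under $p$ plus $w-g$. If $g\ge w$, the right side is nonpositive. Otherwise (7) bounds it by $g\tanh((w-g)/4)\le\Psi(w)$.

For equality, let $g$ attain (2). Take $r=(0,g)$, $x=(w,0)$ and $p_1=\mathrm{sig}(-(w-g)/2)$. ∎

### A.2 Theorem 4.2 Proof

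**(i)** Put $\theta=\langle p,r\rangle-\Psi(w)$. The condition $L(x)>\Psi(w)$ says that $\langle q(x),r\rangle<\theta$. Clearing the denominator, this is

$$
\sum_a p_ae^{r_a/\lambda}(\theta-r_a)_+\,e^{x_a/\lambda}\;>\;\sum_a p_ae^{r_a/\lambda}(r_a-\theta)_+\,e^{x_a/\lambda}. \tag{8}
$$

Let $U$ and $D$ be the left and right sides at $x=0$. Since $\Psi(w)>0$, we have $\theta<\langle p,r\rangle$ and hence $D>0$. If $U=0$, then (8) never holds and any disjoint pair will do. Otherwise set

$$\alpha_a=\frac{p_ae^{r_a/\lambda}(\theta-r_a)_+}{U},\qquad\gamma_a=\frac{p_ae^{r_a/\lambda}(r_a-\theta)_+}{D}.$$

This is a disjoint pair that does not depend on $x$, and (8) is equivalent to

$$F_\alpha(x)-F_\gamma(x)>\lambda\log(D/U).$$

Now consider $x^0=w\mathbf 1_{\mathrm{supp}\,\alpha}$, for which $F_\alpha(x^0)-F_\gamma(x^0)=w$. By Proposition 4.1, $L(x^0)\le\Psi(w)$, so (8) fails at $x^0$. Therefore $\lambda\log(D/U)\ge w$, which proves (i).

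**(ii)** Let $g>0$ attain (2), and put $h=(w-g)/\lambda$. Take $p=\mathrm{sig}(-h/2)\,\alpha+\mathrm{sig}(h/2)\,\gamma$. Let $r$ equal $0$ on the support of $\alpha$ and $g$ elsewhere. Then

$$L(x)=g\left[\mathrm{sig}\Big(-\frac h2+\frac{F_\alpha(x)-F_\gamma(x)-g}{\lambda}\Big)-\mathrm{sig}\Big(-\frac h2\Big)\right].$$

This is strictly increasing in $F_\alpha(x)-F_\gamma(x)$. By (7), it equals $\Psi(w)$ when that difference is $w$. ∎

### A.3 Theorem 4.4 Proof

Set $\sigma=1$, and abbreviate $F_\alpha=F_\alpha(\xi)$.

**Step 1: The optimizer in (4).** Let $k$ attain the maximum in (4), and put

$$u=\sqrt{\ell+\min\{k,\ell\}},\qquad v=\sqrt{k+\max\{k,\ell\}}.$$

Checking the cases $k\le\ell$ and $k\ge\ell$ separately gives $0<u\le v$, $v^2\ge2k$, and

$$
W=u+v-\lambda k,\qquad \frac{u^2+v^2}2=k+\ell,\qquad\frac\ell u+\frac kv=\frac{u+v}2. \tag{9}
$$

The function $H$ is continuously differentiable, with $H'(k)=1/v$. Thus $1/v>\lambda$ forces $k=\kappa$, and $1/v<\lambda$ forces $k=0$. In all cases,

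$$\kappa\,(1/v-\lambda)_+=k\,(1/v-\lambda). \tag{10}$$

**Step 2: Exponential moments.** For every disjoint pair and every $t>0$, we claim that

$$
\log\mathbb Ee^{tF_\alpha}\le\frac{t^2}2+\kappa(1-\lambda t)_+,
\qquad
\log\mathbb Ee^{-tF_\gamma}\le\frac{t^2}2. \tag{11}
$$

We have $e^{tF_\alpha}=(\sum_a\alpha_ae^{\xi_a/\lambda})^{\lambda t}$. If $\lambda t\ge1$, convexity bounds this by $\sum_a\alpha_ae^{t\xi_a}$. If $\lambda t<1$, subadditivity bounds it by $\sum_a\alpha_a^{\lambda t}e^{t\xi_a}$. In that case $\sum_a\alpha_a^{\lambda t}\le(K-1)^{1-\lambda t}$, because $\alpha$ has at most $K-1$ nonzero entries. Finally, convexity of $y\mapsto y^{-\lambda t}$ gives $e^{-tF_\gamma}\le\sum_a\gamma_ae^{-t\xi_a}$. Taking expectations proves (11). Independence was not used in this step.

**Step 3: Proof of (i).** The supports of $\alpha$ and $\gamma$ are disjoint, so $F_\alpha$ and $F_\gamma$ are independent. Since $u\le v$, Jensen's inequality gives $\mathbb Ee^{uF_\alpha}\le(\mathbb Ee^{vF_\alpha})^{u/v}$. Using (11), then (10), then (9),

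$$
\log\mathbb Ee^{u(F_\alpha-F_\gamma)}
\le u\Big[\frac v2+\kappa\Big(\frac1v-\lambda\Big)_++\frac u2\Big]
=u\Big[\frac{u+v}2+\frac kv-\lambda k\Big]
=uW-\ell .
$$

By Markov's inequality, $\mathrm P(F_\alpha-F_\gamma>W)\le\delta$. Theorem 4.2(i) now gives (i).

**Step 4: Proof of (ii).** We use the Kearns–Saul inequality (Kearns & Saul, 1998; see Berend & Kontorovich, 2013, for a proof). It states that if $Y$ is Bernoulli with mean $b\in(0,1/2)$, then

$$\mathbb Ee^{\theta(Y-b)}\le\exp\Big(\frac{(1-2b)\,\theta^2}{4\log((1-b)/b)}\Big)\quad\text{for all }\theta\in\mathbb R .$$

For $t>0$, let $b_t=1/(1+e^{t^2/2})$ and $X_t=t(Y-b_t)/(1-b_t)$, where $Y$ is Bernoulli with mean $b_t$. Then $X_t$ is centered and equals $t$ with probability $b_t$. Its variance proxy is at most $(1-2b_t)/(1-b_t)^2\le1$, so it is $1$-sub-Gaussian.

Let $m=\lfloor e^k\rfloor$, so that $1\le m\le K-1$ and $e^k/2\le m\le e^k$. Let $\alpha$ be uniform on items $1,\dots,m$, and let $\gamma$ be the point mass on a further item $0$. Then

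$$F_\alpha-F_\gamma\ge\max_{1\le j\le m}\xi_j-\lambda k-\xi_0. \tag{12}$$

Take independent noise, with $\xi_1,\dots,\xi_m$ distributed as $X_v$ and $\xi_0$ distributed as $-X_{u'}$ for some $u'>u$. Any remaining items get zero noise. Since $b_u>\frac12e^{-u^2/2}$, we can choose $u'$ close enough to $u$ that $b_{u'}>\frac12e^{-u^2/2}$.

Write $y=e^{-v^2/2}$ and $z=e^ky\le1$. Then $my\ge z/2$, and

$$
\mathrm P\Big(\max_{1\le j\le m}\xi_j=v\Big)=1-(1+y)^{-m}\ge\frac{my}{1+my}\ge\frac{z}{2+z}\ge\frac z3. \tag{13}
$$

By (9), $ze^{-u^2/2}=\delta$. Hence, with probability greater than $\delta/6$, both $\max_{1\le j\le m}\xi_j=v$ and $\xi_0=-u'$. On this event (12) gives $F_\alpha-F_\gamma>W$. Theorem 4.2(ii) supplies the required $p$ and $r$.

**Step 5: Proof of (iii).** Let $N$ be standard normal with density $\varphi$. For $t\ge0$,

$$
\mathrm P(N>t-1)=e^{-t^2/2}\int_{-\infty}^1e^{tx}\varphi(x)\,dx\ge e^{-t^2/2}\int_{-1}^1\cosh(tx)\,\varphi(x)\,dx>\tfrac23e^{-t^2/2}.
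$$

Use the pair from Step 4 with i.i.d. standard normal noise. Then $\mathrm P(-\xi_0>u-1)>\frac23e^{-u^2/2}$, and

$$\mathrm P\Big(\max_{1\le j\le m}\xi_j>v-1\Big)\ge1-e^{-2my/3}\ge1-e^{-z/3}\ge(1-e^{-1/3})z>\frac z4 .$$

Both events occur with probability greater than $\delta/6$, and then $F_\alpha-F_\gamma>W-2$ by (12). Apply Theorem 4.2(ii) with $w=W-2$.

In both constructions, $L$ is continuous in $p$ and the inequalities are strict. By Fatou's lemma, they persist when $p$ is mixed with a sufficiently small multiple of the uniform distribution. This gives full support.

**Step 6: Proof of (iv).** Part (i) gives the upper bound. Part (ii) at level $6\delta$ gives $\Delta(\delta)\ge\Psi(W_{6\delta})$. Put $\ell'=\ell-\log6$ and $\rho=\sqrt{\ell'/\ell}$. For every $k$, the derivative of $H$ with respect to $\ell$ is at most $1/\sqrt\ell$. Also $W_\delta\ge2\sqrt\ell$. Therefore

$$W_\delta-W_{6\delta}\le2\sqrt\ell-2\sqrt{\ell'}\le(1-\rho)W_\delta .$$

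Replacing $g$ by $\rho g$ in (2) and using the concavity of $\tanh$ on $[0,\infty)$ gives $\Psi(\rho w)\ge\rho^2\Psi(w)$. Since $\Psi$ is nondecreasing, $\Psi(W_{6\delta})\ge\rho^2\Psi(W_\delta)$, as claimed. ∎

### A.4 Theorem 4.5 Proof

Set $\lambda=1$. The last inequality of the theorem follows from (3).

**Step 1: The mean policy is a tilt with bounded error.** Let $Z=\sum_bp_be^{r_b+\xi_b}$. Bounding $Z$ below by one positive term shows that $0<\mathbb E[1/Z]<\infty$.

Fix $a$ and condition on the noise of all other items. As functions of $\xi_a$, the quantity $1/Z$ is nonincreasing and $e^{\xi_a}/Z$ is nondecreasing. Oppositely monotone functions of one random variable have nonpositive covariance. Together with independence, this gives

$$
\mathbb E\frac{e^{\xi_a}}Z\le\mathbb Ee^{\xi_a}\;\mathbb E\frac1Z,
\qquad
\mathbb E\frac1Z=\mathbb E\Big[e^{-\xi_a}\frac{e^{\xi_a}}Z\Big]\le\mathbb Ee^{-\xi_a}\;\mathbb E\frac{e^{\xi_a}}Z .
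$$

Hence $x_a=\log\big(\mathbb E[e^{\xi_a}/Z]\big/\mathbb E[1/Z]\big)$ satisfies $|x_a|\le\sigma^2/2$. Since $\mathbb E\,q_a(\xi)$ is proportional to $p_ae^{r_a+x_a}$, we have $\mathbb E\,q(\xi)=q(x)$. Proposition 4.1 then gives

$$\mathbb EL(\xi)=L(x)\le\Psi(\sigma^2).$$

**Step 2: The catalog bound.** Proposition 4.1 with $w=0$, applied to the reward $r+\xi$, gives $\langle q(\xi)-p,\,r+\xi\rangle\ge0$. So $L(\xi)\le\max_a\xi_a-\langle p,\xi\rangle$. It follows that

$$\mathbb EL(\xi)\le\mathbb E\max_a\xi_a\le\inf_{t>0}\frac1t\log\big(Ke^{\sigma^2t^2/2}\big)=\sigma\sqrt{2\log K}.$$

**Step 3: Lower bound for $\sigma\le20$.** Put $t=\min\{\sigma,1\}$ and $c_0=\frac12\min_{[-5,-2]}\mathrm{sig}''$, so that $0<c_0<\frac12$. Let $g=\min\{R,2c_0t^2\}\le1$.

Use two items. The first has logging mass $\mathrm{sig}(-3)$, reward $0$ and noise uniform on $\{-t,t\}$. The second has the remaining mass, reward $g$ and no noise. By Taylor's theorem and $\mathrm{sig}'\le1/4$,

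$$
\mathbb E\,q_1=\frac{\mathrm{sig}(-3-g+t)+\mathrm{sig}(-3-g-t)}2\ge\mathrm{sig}(-3)-\frac g4+c_0t^2\ge p_1+\frac{c_0t^2}2 .
$$

So $\mathbb EL\ge c_0gt^2/2$. By (3), $M\le\min\{R,\sigma^2\}\,\sigma^2/4$. Since $\sigma^2\le400t^2$, the ratio $\mathbb EL/M$ is bounded below by a universal constant.

**Step 4: Lower bound for $\sigma>20$.** Put

$$k=\min\{\log K,\ \sigma^2/2\},\qquad m=\lceil e^k\rceil-1,\qquad w=\sigma\sqrt{2k},\qquad g=\min\{R,w/4\}.$$

Then $e^k/2\le m\le\min\{e^k,K-1\}$, $w\ge20$ and $k\le w/2$.

Let $m$ items share logging mass $1/10$ equally. Give them reward $0$ and independent noise distributed as $\sigma X_{\sqrt{2k}}$. Give one further item mass $9/10$, reward $g$ and no noise.

By the computation in (13) with $z=1$, some bad item has noise $w$ with probability at least $1/3$. On this event the log-odds of the bad items rise by at least $w-k-g\ge w/4\ge5$, so their total mass exceeds $9/10$. Therefore $\mathbb EL\ge g\,(3/10-1/10)=g/5$. Finally, $w=\min\{\sigma\sqrt{2\log K},\sigma^2\}$, so $M\le\min\{R,w\}\le4g$. ∎

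### A.5 Corollary 4.6 Proof

Let $p'=\pi^*_{\lambda'}(\cdot|s)$ and $r'=\eta r$. Since $p'_a\propto p_ae^{(1-\eta)r_a/\lambda}$, we have

$$\pi_\lambda(a|s)\propto p'_a\,e^{(r'_a+\xi_a)/\lambda}.$$

Thus $\pi_\lambda$ is also the Exp-RSFT policy for $(p',r')$, and its loss in that instance is $\eta\,\big(V^{\pi^*_{\lambda'}}(s)-V^{\pi_\lambda}(s)\big)$. The map $(p,r)\mapsto(p',r')$ is a bijection from pairs with reward range at most $R$ onto pairs with reward range at most $\eta R$. The three claims follow from Theorem 4.4(i), Theorem 4.4(ii) and Theorem 4.5, respectively. ∎

### A.6 Theorem 5.1 Proof

Set $\sigma=1$. Let $k$ attain the maximum that defines $W'$, and put $u=\sqrt{2\ell}$ and $v=\sqrt{2(k+\ell)}$. Then $W'=u+v-\lambda k$. The objective has derivative $1/v-\lambda$ at $k$, so (10) holds here as well.

**Step 1: Upper bound.** Fix a disjoint pair, and suppose that $E=\{F_\alpha-F_\gamma>W'\}$ has probability greater than $\delta$. By Jensen's inequality, (11) and (10),

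$$
\mathbb E[F_\alpha\mid E]\le\frac1v\log\frac{\mathbb Ee^{vF_\alpha}}{\mathrm P(E)}\le\frac{\ell+k}v+\frac v2-\lambda k=v-\lambda k .
$$

In the same way, $\mathbb E[-F_\gamma\mid E]\le\ell/u+u/2=u$. Adding the two bounds gives $\mathbb E[F_\alpha-F_\gamma\mid E]\le W'$, which contradicts the definition of $E$. So $\mathrm P(E)\le\delta$, and Theorem 4.2(i) applies.

**Step 2: Lower bound.** Define $m,\alpha,\gamma$ from $k$ as in Step 4 of Appendix A.3. Since $e^k+\delta<m+2\le3m$,

$$mb_v=\frac{m\delta}{e^k+\delta}\in(\delta/3,\,1).$$

Also $b_u=\delta/(1+\delta)>\delta/2$, so we can choose $u'>u$ with $b_{u'}>\delta/3$.

Give $\xi_1,\dots,\xi_m$ the law of $X_v$ and $\xi_0$ the law of $-X_{u'}$, coupled through a single uniform variable $\omega\in[0,1)$. Specifically, let $\xi_j=v$ exactly when $(j-1)b_v\le\omega<jb_v$, and let $\xi_0=-u'$ exactly when $\omega<b_{u'}$. If $\omega<\min\{mb_v,b_{u'}\}$, then (12) gives $F_\alpha-F_\gamma>W'$. This event has probability greater than $\delta/3$, and Theorem 4.2(ii) completes the proof. ∎

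### A.7 Proposition 5.2 Proof

The objective separates over histories. At every history reachable under $\pi_\beta$, its maximizer is

$$\pi(a|h)\propto\pi_\beta(a|h)\,\mathbb E_{\pi_\beta}\big[e^{\hat G/\lambda}\mid h,a\big]=\pi_\beta(a|h)\,e^{(Q(h,a)+x(h,a))/\lambda},$$

where the equality defines $x(h,a)$. Jensen's inequality and the sub-Gaussian assumption give $0\le x(h,a)\le\sigma^2/(2\lambda)$. The policy $\pi$ visits only histories reachable under $\pi_\beta$, and $Q(h,\cdot)$ has range at most $R$.

Let $V(h)=\sum_a\pi_\beta(a|h)Q(h,a)$. Under any policy, $Q(h_t,a_t)$ is the conditional mean of $V(h_{t+1})$ for $t<T$, and of $\hat G$ for $t=T$. Telescoping, as in the performance difference lemma (Kakade & Langford, 2002), gives

$$J(\pi_\beta)-J(\pi)=\sum_{t=1}^T\mathbb E_\pi\Big[\sum_a\big(\pi_\beta(a|h_t)-\pi(a|h_t)\big)Q(h_t,a)\Big].$$

By Proposition 4.1, each inner sum is at most $\Psi(\sigma^2/(2\lambda))$. The second inequality follows from (3). ∎
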